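# Tight Limits on Ordering and Placing Interdependent NFV Middleboxes on a Fixed Path

Claude

*Autonomous unpublished manuscript*

**Abstract**—Middleboxes that change traffic volumes and obey a partial dependency order are NP-hard to place, even on a fixed path. Ma et al. therefore convert the partial order to a total order without consulting the path, and then place the resulting chain optimally. We determine how far this approach can be improved. Consider $n$ middleboxes with traffic changing ratios in $[\alpha,\beta]$, let $\Delta=\beta/\alpha$, and take a simple path with affine link weights and unlimited bandwidth. We show that the existing conversion with lookahead $k$ can lose a factor $\Delta^{n/2-2k}$, while no order loses more than $\Delta^{n/2}$. We then prove that every middlebox set has one total order that is within $\Delta^{n/6}$ of the optimum on all paths. Two disjoint chains make this bound exact whenever 6 divides $n$. In polynomial time the right exponent is $n/4$: the factor $(1+\varepsilon)\Delta^{n/4}$ is attainable, and $\Delta^{(1/4-\varepsilon)n}$ is NP-hard even for algorithms that see the path. The hardness builds on a recent Sparsest Cut gap of OpenAI and Bonnet. It holds even if all links are identical and each middlebox doubles or halves its traffic.

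**Index Terms**—NFV, middlebox, partial order, hardness of approximation

## I. INTRODUCTION

Network function virtualization (NFV) lets an operator choose where each middlebox of a flow will run. Since middleboxes such as compressors and encoders change the rate of the flow, this choice determines the link loads. It is restricted by server space and by dependencies among the middleboxes.

Ma, Sandoval, Beltran, Pan, and Pissinou [1] model this task as the Traffic Aware Placement of Interdependent Middleboxes (TAPIM) problem. Without dependencies, sorting by traffic changing ratio gives an order that is optimal on every path. For a totally-ordered set, their dynamic program TOSP finds an optimal placement on any simple path. For a partially-ordered set, they prove NP-hardness, and propose to convert the set to a total order and then run TOSP. The conversion reads only the ratios and the dependencies.

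A small example shows that no such conversion can be optimal. Take six middleboxes in two independent chains, with ratios
$$2\leftarrow\tfrac12 \qquad\text{and}\qquad 2\leftarrow2\leftarrow\tfrac12\leftarrow\tfrac12 .$$
A flow of rate 1 crosses six nodes, each with room for one middlebox. If the second link is the expensive one, the short chain should go first, which gives that link rate 1. If the fourth link is the expensive one, the long chain should go first, again giving rate 1. However, every total order puts a rate of at least 4 on one of these two links.

In this paper, we find the exact worst-case loss caused by fixing the order in advance, and the exponent of the loss caused by insisting on polynomial time. Let the $n$ ratios lie in $[\alpha,\beta]$, and let $\Delta=\beta/\alpha$. For simple paths with affine weights and unlimited bandwidth, our contributions are the following.

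1. The lookahead-$k$ conversion of [1] can lose $\Delta^{n/2-2k}$. No total order loses more than $\Delta^{n/2}$.
2. Some total order always loses at most $\Delta^{n/6}$. When 6 divides $n$, a scaled version of the example above forces this loss.
3. With $q$ total orders prepared in advance and $g=\lfloor\log_2q\rfloor+1\le n/6$, the best worst-case loss lies between $\Delta^{\lfloor n/(6g)\rfloor}/g$ and $\Delta^{n/g}$.
4. A polynomial-time conversion loses at most $(1+\varepsilon)\Delta^{n/4}$. Using the cut gap of [13], [14], we show that achieving $\Delta^{(1/4-\varepsilon)n}$ is NP-hard, with or without a conversion step.

Thus ignoring the path costs nothing in the leading exponent among efficient algorithms. A much better order always exists, but it is NP-hard to find.

Section II reviews earlier work, and Section III fixes the model. Section IV treats orders chosen without path information. Section V proves hardness for algorithms that have this information, and Section VI concludes.

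## II. RELATED WORKS

Several works exploit freedom in the order of network functions. Mehraghdam et al. [3] sort interchangeable functions by their traffic ratios before placement. Allybokus et al. [4] and Ayoubi et al. [5] give optimization models for partially specified chains. The closest works are [1] and its journal version [2]. To our knowledge, none of these gives a worst-case ratio for converting a general partial order. The reduction in [1] uses a link weight that jumps from 1 to infinity, so it leaves open how well linear costs can be approximated.

Related sequencing problems arise outside networking. Burge et al. [6] connect the ordering of filters under precedence constraints to Densest $k$-Subgraph. Rafiey et al. [7] minimize the largest prefix sum of an order. Incremental approximation [8] seeks nested solutions that are good at every size. Our $n/4$ upper bound is a direct use of Sidney's decomposition [9], which is computable by minimum cuts [10]. The $n/6$ bound needs an additional step, which may cut across that decomposition.

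Our hardness proof uses bipartite graphs that either can be ordered almost perfectly or have edges between all large sets. Bansal and Khot [11] obtained such a gap from a strengthened Unique Games Conjecture. Manurangsi [12] obtained a biclique version from the Small Set Expansion Hypothesis. Recently, OpenAI [13] proved constant-factor NP-hardness of Uniform Sparsest Cut, and Bonnet [14] extracted a version with bounded total edge weight. From it, Jansen and Ohnesorge [15] derived a layered-graph gap for makespan scheduling. Our Lemma 4 is a two-layer statement of the same kind, and like their reduction it samples edges from a padded list. We claim no priority for that lemma, and prove it because we need a specific form. Our contribution there is the resulting threshold for TAPIM.

## III. PROBLEM STATEMENT

In this section, we state the fixed-path problem and express the loss of a total order by one number.

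Fix rationals $0<\alpha<\beta$. The set $M$ has $n$ middleboxes, each with $ratio[m]\in[\alpha,\beta]$. It carries a strict partial order, where $m\leftarrow m'$ means that $m'$ depends on $m$. An *ideal* is a subset of $M$ that contains everything its members depend on. Unions and intersections of ideals are ideals.

A *total order* $\sigma$ always respects the dependencies, and $\sigma_k$ denotes the set of its first $k$ middleboxes. Any nested family of ideals consists of prefixes of some total order.

The flow has initial rate $t>0$ and follows a simple path $v_1,\dots,v_H$. Node $v_i$ has $sc[v_i]$ spaces, and there are at least $n$ spaces in total. A *placement* is a sequence of ideals
$$\emptyset=I_0\subseteq I_1\subseteq\dots\subseteq I_H=M,\qquad |I_i\setminus I_{i-1}|\le sc[v_i],$$
where $I_i$ contains the middleboxes on the first $i$ nodes. With $\pi(I)=\prod_{m\in I}ratio[m]$, its cost is
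$$\sum_{i=1}^{H-1}\bigl(a_i+b_i\,t\,\pi(I_i)\bigr),\qquad a_i,b_i\ge0. \tag{1}$$
This is the objective of [1] with affine weights and unlimited bandwidth. Existing link loads are absorbed into $a_i$.

A placement *follows* $\sigma$ if each $I_i$ is a prefix of $\sigma$. TOSP finds the cheapest such placement in polynomial time [1]. The *loss* of $\sigma$ is the supremum, over all paths with positive optimum, of this cheapest cost divided by the optimum.

Our lower bounds use *unit paths*, which have $H=n$, one space per node, $t=1$, and all $a_i=0$. On a unit path, placements are just total orders. Link $k$ is *critical* if $b_k=1$ and all other $b_i$ are zero.

Define the *gain* of a middlebox and its complement by
$$y(m)=\log_\Delta\frac{\beta}{ratio[m]}\in[0,1],\qquad x(m)=1-y(m),$$
and extend both additively to sets. Then
$$x(I)+y(I)=|I|,\qquad \pi(I)=\beta^{|I|}\Delta^{-y(I)}. \tag{2}$$
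A middlebox is *heavy* if its ratio is $\beta$ (gain 0), and *light* if its ratio is $\alpha$ (gain 1).

The *regret* of an ideal $S$ is the maximum of $y(K)-y(S)$ over ideals $K$ with $|K|=|S|$. For such $K$, this difference also equals $x(S)-x(K)$. The regret $\mathrm{reg}(\sigma)$ of a total order is the largest regret of its prefixes.

**Lemma 1.** *The loss of $\sigma$ is exactly $\Delta^{\mathrm{reg}(\sigma)}$.*

*Proof.* In an optimal placement, replace each $I_i$ by $\sigma_{|I_i|}$. Every node hosts as many middleboxes as before. By (2), the rate on each link grows by a factor of at most $\Delta^{\mathrm{reg}(\sigma)}$, and hence so does (1).

Conversely, suppose $\sigma_k$ has the largest regret and that this regret is positive. Then $0<k<n$, and the unit path with critical link $k$ attains the stated factor. ∎

Since this comparison is link by link, our upper bounds also apply to the maximum link load.

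## IV. MIDDLEBOX ORDERING WITHOUT PATH INFORMATION

In this section, we analyze three conversions, with exponents $n/2$, $n/4$, and $n/6$. We then consider preparing several orders.

### A. Lookahead Conversion

The conversion of [1] examines each remaining middlebox that has no remaining prerequisite. It scores that middlebox by the least product of ratios over self-dependent trees of size at most $k$ rooted there. The middlebox with the least score is appended to the order. For disjoint chains, these trees are the initial segments of what remains of each chain.

**Theorem 1.** *Every total order has loss at most $\Delta^{n/2}$. For even $n>4k$, there are two disjoint chains on which the lookahead-$k$ conversion has loss at least $\Delta^{n/2-2k}$.*

*Proof.* If $|K|=|S|$, then $y(K)-y(S)\le|K\setminus S|\le n/2$. This gives the first claim.

For the second, let chain $A$ consist of $k$ heavy middleboxes followed by $n/2-k$ light ones. Let chain $B$ consist of $n/2$ middleboxes of a common ratio $\beta'<\beta$, so close to $\beta$ that $y(B)\le1$.

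While $A$ is untouched and at least $k$ members of $B$ remain, the head of $B$ has the smaller score. Hence the first $n/2-k+1$ middleboxes come from $B$ and have total gain at most 1. The initial segment of $A$ of this size has gain $n/2-2k+1$. Lemma 1 completes the proof. ∎

### B. Block Conversion

The next conversion compares whole ideals, using Sidney's decomposition [9].

1. Set $S_0=\emptyset$.
2. While $S_{j-1}\ne M$, choose an ideal $S_j\supsetneq S_{j-1}$ that maximizes the *density* $d_j=y(B_j)/|B_j|$ of the *block* $B_j=S_j\setminus S_{j-1}$.
3. Output any total order that has every $S_j$ as a prefix.

**Lemma 2.** *(a) Both $S_{j-1}$ and $S_j$ maximize $y(I)-d_j|I|$ over all ideals $I$.*

*(b) Every ideal $S$ with $S_{j-1}\subseteq S\subseteq S_j$ has regret at most $d_j(1-d_j)|B_j|$.*

*Proof.* (a) The densities are non-increasing, because $S_{j+1}$ is a candidate at step $j$. For any ideal $I$, the set $S_{i-1}\cup(I\cap S_i)$ is an ideal, so $y(I\cap B_i)\le d_i|I\cap B_i|$. Therefore
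$$y(I)-d_j|I|\le\sum_i(d_i-d_j)|I\cap B_i|\le\sum_{i<j}(d_i-d_j)|B_i|.$$
Equality holds for $S_{j-1}$ and $S_j$.

(b) Write $d=d_j$, $b=|B_j|$, and $s=|S\setminus S_{j-1}|$. By (a), every ideal $K$ of size $|S|$ satisfies $y(K)-y(S_{j-1})\le ds$. Since gains lie in $[0,1]$, we have $y(S)-y(S_{j-1})\ge\max\{0,\,db-(b-s)\}$. The regret is thus at most
$$\min\{ds,\ (1-d)(b-s)\}\le d(1-d)b,$$
where the last step averages the two terms with weights $1-d$ and $d$. ∎

**Theorem 2.** *The block conversion has loss at most $\Delta^{n/4}$. For every fixed $\varepsilon>0$, an order of loss at most $(1+\varepsilon)\Delta^{n/4}$ can be computed in polynomial time.*

*Proof.* The first claim follows from Lemmas 1 and 2. For the second, round the gains to multiples of $1/\lambda$, where $\lambda=O(n)$ is an integer with $\Delta^{n/\lambda}\le1+\varepsilon$. This changes every regret by at most $n/\lambda$. With rational gains, the decomposition is computable in polynomial time [10]. ∎

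### C. Optimal Conversion

At most one block can be large enough to cause regret above $n/6$. The idea is to repair that block by steering the order through one extra ideal, the *pivot*.

We first note a symmetry. Reverse all dependencies and exchange $x$ with $y$. Ideals turn into their complements, and reversing a total order preserves its regret. The complements of the $S_j$ give the same blocks in reverse order, with densities $1-d_j$. They still satisfy Lemma 2(a), because
$$x(M\setminus I)-(1-d_j)|M\setminus I|=y(I)-d_j|I|+\text{constant}.$$
They also satisfy Lemma 2(b), whose proof used only (a).

With $r=n/6$, the *pivot conversion* works as follows.

1. Compute the blocks. If $d_j(1-d_j)|B_j|\le r$ for all $j$, output the block conversion.
2. Otherwise, let $U\setminus L$ be a violating block, where $L=S_{j-1}$ and $U=S_j$. Denote its size by $b$ and its density by $d$. By the symmetry, assume $d\ge1/2$.
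3. Set $T=U$ if $y(M\setminus U)\le r$, and $T=M$ otherwise.
4. Among ideals $F$ with $x(F)\le x(T)-r$, choose one of maximum gain. Let the pivot be $C=L\cup(F\cap T)$.
5. Output a total order whose prefixes include every $S_i\subseteq L$, the pivot $C$, and every $S_i\supseteq T$.

Step 4 has a candidate, namely $\emptyset$, since $x(T)\ge(1-d)b>r$. Step 5 is possible since $L\subseteq C\subseteq T$.

**Theorem 3.** *The pivot conversion has loss at most $\Delta^{n/6}$. If 6 divides $n$, there are two disjoint chains of heavy and light middleboxes on which every total order has loss at least $\Delta^{n/6}$.*

*Proof.* *Upper bound.* If the conversion stops in Step 1, Lemma 2 applies. So assume $d(1-d)b>r$ and $1/2\le d<1$. Then $b>4r$, and every other block has size less than $2r$. By Lemma 2(b), prefixes strictly contained in $L$ or strictly containing $T$ have regret at most $r/2$. It remains to treat prefixes between $L$ and $T$.

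Put $p=|L|$, $\bar x(I)=x(I)-x(L)$, and $\bar y(I)=y(I)-y(L)$. Lemma 2(a) says that
$$(1-d)\,\bar y(I)\le d\,\bar x(I)\quad\text{for every ideal } I. \tag{3}$$
Applied to $L\cap F$, it gives $y(L\setminus F)\ge d|L\setminus F|$, and hence
$$x(L\setminus F)\le(1-d)p. \tag{4}$$

We claim that Step 3 ensures
$$y(M\setminus T)\le r\qquad\text{and}\qquad \bar x(T)+(1-d)p\le r+\frac rd. \tag{5}$$
The first inequality is immediate. For the second, if $T=U$, then
$$\bar x(T)+(1-d)p=(1-d)(b+p)\le6r(1-d)\le r+\frac rd,$$
where the last step is equivalent to $(2d-1)(3d-1)\ge0$. If instead $y(M\setminus U)>r$ and $T=M$, then
$$\bar x(T)+(1-d)p=n-d(b+p)-y(M\setminus U)<5r-\frac r{1-d}\le r+\frac rd.$$
Here we used $db>r/(1-d)$ and $\frac1d+\frac1{1-d}\ge4$. This proves (5).

Now suppose that a prefix $S$ between $L$ and $T$ and an ideal $K$ of the same size satisfy
$$y(K)-y(S)=x(S)-x(K)>r. \tag{6}$$

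If $L\subseteq S\subseteq C$, then $\bar y(K)>r$, so (3) gives $\bar x(K)>r/d-r$. On the other hand, (4) and (5) give
$$\bar x(S)\le\bar x(F)+x(L\setminus F)\le\bar x(T)-r+(1-d)p\le r/d.$$
Thus $x(S)-x(K)<r$, contradicting (6).

If $C\subseteq S\subseteq T$, then $x(K)<x(T)-r$, so $K$ was a candidate in Step 4. Consequently
$$y(K)\le y(F)\le y(C)+y(M\setminus T)\le y(S)+r,$$
again contradicting (6). The regret is therefore at most $r$.

*Lower bound.* Let $r=n/6$ be an integer. Chain $A$ has $r$ heavy middleboxes followed by $r$ light ones. Chain $B$ has $2r$ heavy middleboxes followed by $2r$ light ones. Thus $A$ is an ideal of size $2r$ and gain $r$, and $B$ is an ideal of size $4r$ and gain $2r$.

Consider any total order $\sigma$. If $\sigma_{2r}$ contains no light middlebox, its regret is at least $r$. Otherwise that light middlebox belongs to $A$, so $\sigma_{2r}$ contains all heavy members of $A$. Then $\sigma_{4r}$ either has no light member of $B$ or has all $3r$ heavy middleboxes. In both cases $y(\sigma_{4r})\le r$, so its regret is at least $r$. ∎

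Apart from Step 4, the conversion takes polynomial time once the gains are rounded as in Theorem 2. Step 4 is a precedence-constrained knapsack problem. If each middlebox has at most one immediate prerequisite, tree dynamic programming [16] solves the rounded problem, for either direction of the dependencies. For such sets, including disjoint chains, the loss $(1+\varepsilon)\Delta^{n/6}$ is attainable in polynomial time.

### D. Multiple Total Orders

A controller could store $q$ total orders, run TOSP on each when the path is known, and keep the cheapest result. This reduces the exponent only by a factor of order $\log q$. The upper bound below adapts the classical covering of Lipschitz functions [17].

**Theorem 4.** *Let $g=\lfloor\log_2q\rfloor+1$. Every middlebox set has a list of at most $q$ total orders whose best member, on every path, is within $\Delta^{n/g}$ of the optimum. If $n\ge6g$, there is a set on which every list of $q$ orders loses at least $\Delta^{\lfloor n/(6g)\rfloor}/g$ on some unit path.*

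*Proof.* Fix a real $r>n/g$, and map each ideal $I$ to the cell $(\lfloor x(I)/r\rfloor,\lfloor y(I)/r\rfloor)$. The cells of the prefixes of a total order lie on a monotone lattice path from $(0,0)$ to the cell of $M$. Assign one such lattice path to each order. These paths have a common length of at most $g-1$, so there are at most $2^{g-1}\le q$ of them. Store one order for each path that is used.

The cell of an ideal of size $k$ has coordinate sum $\lfloor k/r\rfloor$ or $\lfloor k/r\rfloor-1$. If two orders have the same lattice path, their $k$-th prefixes therefore have equal or adjacent cells. Their $x$-values or their $y$-values then differ by less than $r$, and by (2) both do. An optimal placement follows some total order, so the replacement argument of Lemma 1 gives the factor $\Delta^r$. As there are finitely many lists, we may let $r$ decrease to $n/g$.

For the lower bound, put $r=\lfloor n/(6g)\rfloor$. Take $g$ copies of the $6r$-element set from Theorem 3, each depending entirely on the previous copy. Any leftover middleboxes depend on all copies. Within each copy, an order has regret below $r$ at no more than one of the two positions $2r$ and $4r$.

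There are $2^g>q$ ways to select one of these positions in every copy. Each stored order has regret below $r$ at all positions of at most one selection. Hence there is a selection at which every stored order has regret at least $r$ somewhere.

Some order $\tau$ has maximum gain at all selected positions: in each copy it starts with $A$ or $B$, as required. Set $b_k=1/\pi(\tau_k)$ at those positions and $b_k=0$ elsewhere. Then $\tau$ costs $g$, while every stored order costs at least $\Delta^r$. ∎

## V. MIDDLEBOX PLACEMENT WITH PATH INFORMATION

In this section, we show that the exponent $n/4$ of Theorem 2 cannot be lowered by any polynomial-time algorithm unless P = NP. We first build hard dependency graphs and then turn them into placement instances.

### A. Hard Dependency Graphs

We use the following result, which Bonnet derives from [13].

**Lemma 3** ([14, Lemma 3]). *For every fixed integer $h\ge1$, there is a constant $W$ and a polynomial-time map from 3-CNF formulas to graphs on $\nu\ge2$ vertices, with nonnegative rational edge weights of total at most $W$, such that the following holds.*

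- *If the formula is satisfiable, some cut has weight at most 1 and at least $\eta\nu$ vertices on each side, where $\eta=1/40000$.*
- *Otherwise, every vertex set $S$ has cut weight at least $h|S|(\nu-|S|)/\nu^2$.*

We also need two standard facts. First, the Efron–Stein inequality [18] states that a function $\Phi$ of independent variables satisfies $\operatorname{Var}\Phi\le\sum_i\mathbb E\operatorname{Var}_i\Phi$. Here $\operatorname{Var}_i$ is the variance over variable $i$ alone. Second, by the Berry–Esseen theorem, there is an absolute constant $c_0$ with the following property. A binomial variable with $\ell^2$ trials and success probability in $[\eta/2,1-\eta/2]$ takes each value with probability at most $c_0/\ell$.

**Lemma 4.** *Fix $0<\delta<1$ and $N_0$. Given a bipartite graph with sides $P,Q$ of equal size $N\ge N_0$, it is NP-hard to distinguish these two cases.*

- *YES: The sides can be numbered $p_1,\dots,p_N$ and $q_1,\dots,q_N$ so that all but at most $\delta N$ of the $q_j$ are* good, *meaning that every neighbor $p_i$ of $q_j$ has $i\le j+\delta N$.*
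- *NO: Any $P'\subseteq P$ and $Q'\subseteq Q$ with $|P'|,|Q'|\ge\delta N$ are joined by an edge.*

*Proof.* Choose $\gamma\le\delta/\max\{4,3c_0\}$ with $1/\gamma$ a positive integer, and set
$$\kappa=\frac{\delta^3\gamma^2}{4},\qquad h=\Bigl\lceil\frac1{\kappa^2\gamma^2\delta}\Bigr\rceil.$$
Apply Lemma 3 with this $h$, taking $W$ to be an integer. Let $Z$ be the vertex set of the resulting graph, in which we merge parallel edges and drop loops.

Next choose a constant integer $\ell\ge\max\{1/\gamma,N_0\}$, and put
$$R=\ell^2,\qquad D=\ell/\gamma^2,\qquad \theta=2(W+1)/D.$$
We take $\ell$ large enough that $\theta\le\kappa$. The bipartite graph is built as follows.

1. Form a list $\Omega$ of ordered pairs of vertices. For each edge $\{z,z'\}$ of weight $w$, include $\lceil\nu^2w\rceil$ copies of each of $(z,z')$ and $(z',z)$. Pad the list to length $2(W+1)\nu^2$ with arbitrary pairs of the form $(z,z)$.
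2. Add $(D-2(W+1))\nu$ copies of $(z,z)$ for every $z\in Z$. Now $|\Omega|=D\nu^2$.
3. Let $P$ and $Q$ be copies of $\Omega^R$, treating repeated entries of $\Omega$ as distinct. Write a tuple as $(u,u')$, where $u,u'\in Z^R$ list its first and second entries.
4. Join $(a,a')\in P$ to $(u,u')\in Q$ if $a_i\notin\{u_i,u'_i\}$ for at most $\gamma\ell$ indices $i$.

The size $N=(D\nu^2)^R$ is polynomial and at least $N_0$. The two entries of a uniformly random pair from $\Omega$ have the same distribution $\mu$, and $\mu(z)\ge(1-\theta)/\nu$ for every $z$.

*Satisfiable formulas.* Let $S$ be one side of the cut from Lemma 3. Give a tuple $(u,u')$ the score $|\{i:u_i\in S\}|$, and number both $P$ and $Q$ in the same order of non-decreasing score. Since $\mu(S)\in[\eta/2,1-\eta/2]$, at most $c_0N/\ell$ tuples share any one score.

At most $4\nu^2$ pairs of $\Omega$ cross the cut. A random tuple therefore has at most $4R/D=4\gamma^2\ell$ crossing pairs in expectation. By Markov's inequality, all but at most $4\gamma N\le\delta N$ tuples have at most $\gamma\ell$ crossing pairs.

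If $q_j$ is such a tuple and $p_i$ is a neighbor, their scores differ by at most $2\gamma\ell$. Hence
$$i\le j+(2\gamma\ell+1)c_0N/\ell\le j+3c_0\gamma N\le j+\delta N,$$
and we are in the YES case.

*Unsatisfiable formulas.* Let $f:Z\to\mathbb R$ satisfy $\max f-\min f\le1$. Integrating the cut bound of Lemma 3 over the level sets of $f$ gives
$$\mathbb E_{(z,z')\in\Omega}|f(z)-f(z')|\ge\frac hD\cdot\frac1{\nu^2}\sum_{z,z'\in Z}|f(z)-f(z')|.$$
The measure $\mu\times\mu$ is $(1-\theta)^2$ times the uniform measure plus a remainder of mass at most $2\theta$. Moreover, $\mathbb E_{\mu\times\mu}|f(z)-f(z')|\ge2\operatorname{Var}_\mu f$, since all differences are at most 1. Thus
$$\mathbb E_{(z,z')\in\Omega}|f(z)-f(z')|\ge\frac{2h}D\bigl(\operatorname{Var}_\mu f-\theta\bigr). \tag{7}$$

Suppose $P'$ and $Q'$ have size at least $\delta N$ and no edge joins them. Let $A\subseteq Z^R$ be the set of first components of members of $P'$, so that $\mu^R(A)\ge\delta$. For $J\subseteq\{1,\dots,R\}$, define
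$$\Psi_J(u,u')=\min_{a\in A}\Bigl(|\{i\in J:a_i\notin\{u_i,u_i'\}\}|+|\{i\notin J:a_i\ne u_i\}|\Bigr).$$
This is the Hamming distance from $u$ to $A$ when the coordinates in $J$ may switch to $u'_i$ for free. For uniform $(u,u')\in\Omega^R$, let $\Phi_J(u)=\mathbb E[\Psi_J\mid u]$. This nonnegative function has three properties.

- It vanishes on $A$.
- Changing one coordinate of $u$ changes it by at most 1. Indeed, the other pairs keep their conditional distribution, and one pair affects $\Psi_J$ by at most 1.
- Its mean is at least $\delta\gamma\ell$, because $\Psi_J\ge\Psi_{\{1,\dots,R\}}>\gamma\ell$ on $Q'$.

These properties and the Efron–Stein inequality give
$$4\kappa R\le\delta(\mathbb E\Phi_J)^2\le\operatorname{Var}\Phi_J\le\sum_{i=1}^R\mathbb E\operatorname{Var}_i\Phi_J\le R, \tag{8}$$
where each term of the sum is at most 1. In particular, $\mathbb E\Phi_\emptyset\le\ell/\sqrt\delta\le\ell/\delta$.

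Whenever $|J|\le\kappa R$, (8) yields an index $i\notin J$ with $\mathbb E\operatorname{Var}_i\Phi_J\ge3\kappa$. Let $u^i$ be $u$ with $u_i$ replaced by $u'_i$. Then
$$\Psi_{J\cup\{i\}}(u,u')=\min\{\Psi_J(u,u'),\Psi_J(u^i,u')\}.$$
Average first over $(u'_j)_{j\in J}$, whose conditional distribution depends only on $(u_j)_{j\in J}$. The mean of a minimum is at most the minimum of the means, and $u^i$ has the same distribution as $u$. Therefore
$$\begin{aligned}
\mathbb E\Phi_{J\cup\{i\}}&\le\mathbb E\min\{\Phi_J(u),\Phi_J(u^i)\}\\
&=\mathbb E\Phi_J-\tfrac12\mathbb E|\Phi_J(u)-\Phi_J(u^i)|\\
&\le\mathbb E\Phi_J-2\kappa h/D.
\end{aligned}$$
The last step applies (7) in coordinate $i$ and uses $\theta\le\kappa$.

Starting from $J=\emptyset$, we can take $\lfloor\kappa R\rfloor+1$ such steps. Together they lower the mean by more than
$$2\kappa^2hR/D=2\kappa^2\gamma^2h\ell\ge2\ell/\delta.$$
The mean would become negative, which is impossible. Hence we are in the NO case. ∎

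### B. NP-Hardness of Approximation

**Theorem 5.** *Fix rationals $0<\alpha<\beta$ and $0<\varepsilon<1/4$. It is NP-hard to approximate the minimum of (1) within $\Delta^{(1/4-\varepsilon)n}$. This holds on unit paths, with only the ratios $\alpha$ and $\beta$, and with no dependency chain of three middleboxes. If $\alpha\beta=1$, it holds even when the weight of every link equals its load.*

*Proof.* Apply Lemma 4 with $\delta=\varepsilon/2$. Choose $N_0\ge2/\delta$ so large that $n\le\Delta^{\varepsilon n/4}$ for all $n\ge2N_0$. Construct an instance as follows.

1. Create a heavy middlebox for each vertex of $P$ and a light one for each vertex of $Q$. Thus $n=2N$.
2. Make each light middlebox depend on its neighbors.
3. Use the unit path with critical link $N$.

The optimum is the least value of $\beta^N\Delta^{-y(I)}$ over ideals $I$ of size $N$.

In the YES case, let $s=\lfloor(1-\delta)N/2\rfloor$. Take the good $q_j$ with $j\le s$ and all $p_i$ with $i\le s+\delta N$. They form an ideal of size at most $N$, which we fill up to size $N$ with heavy middleboxes. Its gain is at least $s-\delta N\ge(1/2-2\delta)N$.

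In the NO case, an ideal $I$ of size $N$ contains $y(I)$ light middleboxes and omits exactly $y(I)$ heavy ones. No edge joins these two sets, so $y(I)<\delta N$. The costs in the two cases are therefore separated by a factor greater than
$$\Delta^{(1/2-3\delta)N}=\Delta^{(1/4-3\varepsilon/4)n}.$$

Now let $\alpha\beta=1$, so that $\Delta=\beta^2$, and set every $b_i=1$. The rate after a prefix is $\beta^e$, where its *excess* $e$ is the number of heavy members minus the number of light members.

In the YES case, list $p_1,\dots,p_N$ in order. Insert each good $q_j$ after $p_{\min\{N,\,j+\lfloor\delta N\rfloor\}}$ and before any later heavy middlebox. Put the other light middleboxes last. A prefix with $i$ heavy members then has at least $i-1-2\delta N$ light members. Every excess is thus at most $3\delta N$, and the cost is at most $n\beta^{3\delta N}$.

In the NO case, take any total order and consider the prefix ending at its $\lceil\delta N\rceil$-th light middlebox. This is a proper prefix, and it omits fewer than $\delta N$ heavy middleboxes. Its excess is greater than $(1-3\delta)N$, so the cost exceeds $\beta^{(1-3\delta)N}$. The two cases are separated by a factor greater than
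$$\beta^{(1-6\delta)N}/n=\Delta^{(1/4-3\varepsilon/4)n}/n\ge\Delta^{(1/4-\varepsilon)n}.\qquad∎$$

For middleboxes that double or halve their traffic, total bandwidth consumption can thus be approximated within $2^{n/2}$ in polynomial time, since the gains are 0 or 1 and need no rounding. Approximating it within $2^{(1/2-\varepsilon)n}$ is NP-hard.

Lemma 3 comes from recent preprints, and Theorem 5 is our only theorem that uses it. Under the Small Set Expansion Hypothesis, the critical-link statement also follows by applying the same construction to the bipartite complements of the graphs in [12, Lemma 9].

## VI. CONCLUSIONS

We have studied the placement of partially-ordered middleboxes on a simple path with affine weights and unlimited bandwidth. Measured as a power of $\Delta$, the worst-case loss has leading exponent $n/2$ for constant lookahead, $n/4$ for the best polynomial-time algorithm unless P = NP, and $n/6$ for the best path-independent order. With $q$ stored orders, our bounds on the leading exponent differ by a factor of six, and the exact constant remains open. We also leave open the best polynomial-time ratio for tree-shaped dependencies when the path is known.
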